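# The price of finite skip: How large a front does a multiserver system need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-skip scheduling policy serves only the $n$ oldest jobs, called the front. If every job's server need divides the number of servers, such a policy can use the full capacity of the system and match M/G/1/FCFS in heavy traffic. We determine what finite skip can achieve under arbitrary packing constraints. We assume finitely many job classes, free preemption, and general duration distributions with bounded expected remaining duration. The scheduler learns a job's class when the job enters the front.

The fraction of capacity lost by the best policy takes one of three forms. It is zero for large $n$ if the capacity region is a simplex. It is $\Theta(1/n)$ if the workload has several bottlenecks. In the remaining case, which is the generic one, it is $e^{-(I+o(1))n}$, and we characterize the exponent $I$ exactly through a single-job optimal stopping problem. In that case there is a sharp threshold at $n=I^{-1}\log\frac1{1-\rho}$ as the load $\rho$ approaches 1. With a front smaller by any constant factor, every policy has infinite mean response time. With a front larger by any constant factor, there is a policy with the M/G/1/FCFS heavy-traffic limit.

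## 1 Introduction

Consider three multiserver-job systems. In each, a job holds a fixed number of servers for an $Exp(1)$ duration, and the scheduler may choose only among the $n$ oldest jobs.

- **Four servers, with jobs needing 1, 2 or 4 servers.** Any four jobs contain a subset that fills the servers exactly.
- **Three servers, with jobs needing 1 or 2 servers, in proportion 2:1.** In the long run there are enough small jobs to pair with the large ones. Occasionally, however, the $n$ oldest jobs are all large, and a server is wasted.
- **Three servers, with jobs needing 1 or 2 servers, in proportion 1:1.** Now there are only just enough small jobs.

The first system belongs to the work-conserving finite-skip (WCFS) framework of Grosof, Harchol-Balter and Scheller-Wolf [6]. They prove that a WCFS model with bounded expected remaining size has mean response time within a constant of M/G/1/FCFS. They also point out that their framework cannot cover server needs that fail to divide the number of servers. This excludes the other two systems, along with most systems in which jobs need several resources.

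Finite skip is attractive in these systems too. It keeps service close to arrival order, and it limits the number of jobs that the scheduler must examine. This leads to our question:

> *When jobs do not pack perfectly, how large must the front be for the system to behave like an M/G/1?*

We answer this question for every finite, downward-closed set $\mathcal K$ of service configurations, and for general durations with bounded expected remaining duration. Policies are preemptive. They observe the classes and ages of the jobs in the front, but not the classes of the jobs behind it. Let $\ell_n$ be the fraction of capacity lost by the best policy with a front of size $n$.

**Theorem 1 (restated from Section 5).** *Under these assumptions:*

- *(a) If the capacity region is a simplex, then $\ell_n=0$ for all large $n$.*
- *(b) If it is not a simplex and there is a single bottleneck, then $\ell_n=e^{-(I+o(1))n}$, where $I\in(0,\infty)$ is the front exponent of Definition 2.*
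- *(c) If there are several bottlenecks, then $\ell_n=\Theta(1/n)$.*

Our three systems illustrate the three cases. Their losses are $0$, $2^{-(1+o(1))n}$ and $\Theta(1/n)$. For a fixed $\mathcal K$ outside case (a), almost every workload falls in case (b). The exponent depends on more than the mean durations: making the durations deterministic in the second system changes its loss to $4^{-(1+o(1))n}$.

Our second theorem bounds mean response time $E[T]$ in case (b). It gives a sharp threshold for extending the WCFS heavy-traffic limit. Here $S$ is a job's duration weighted by its share of the bottleneck.

**Corollary 1 (restated from Section 5).** *In case (b), let $n=\lceil\omega\log\frac1{1-\rho}\rceil$ for a constant $\omega>0$, and let $\rho\to1$. If $\omega<1/I$, every policy with front size $n$ eventually has $E[T]=\infty$. If $\omega>1/I$, there are such policies with*
$$\lim_{\rho\to1}E[T](1-\rho)=\frac{E[S^2]}{2E[S]}.$$

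Thus, to first order, the smallest front that can stabilize the system already delivers the M/G/1 limit.

The paper contributes the following:

- We formulate finite skip under general packing constraints and define the front exponent. (Section 2)
- We compute the exponent in several models. (Section 3)
- We relate the problem to earlier work, especially on closed networks. (Section 4)
- We prove that no policy beats the front exponent, construct policies that approach it, and bound their mean response time. (Section 5)

## 2 Finite Skip under General Packing Constraints

### 2.1 Jobs and configurations

Jobs arrive as a Poisson process of rate $\lambda$. Independently, each job has class $i\in\{1,\dots,d\}$ with probability $p_i>0$, and then has a *duration* distributed as $D_i>0$. Let $r_i=p_iE[D_i]$.

A job's *age* is the time it has spent in service. The job completes when its age reaches its duration. A *state* is a pair $s=(i,a)$ of class and age with $P(D_i>a)>0$. The states $(i,0)$ are *fresh*. As in [6], we assume throughout that
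$$\mathrm{rem}:=\sup_{(i,a)}E[D_i-a\mid D_i>a]<\infty,$$
and we write $\sigma=1/(2\,\mathrm{rem})$.

A *configuration* $z\in\mathbb Z_+^d$ lists how many jobs of each class are in service. The set $\mathcal K$ of feasible configurations is finite and downward closed, and it allows any single job to be served. Let $k$ be the largest number of jobs in a configuration. The *capacity region* is the convex hull $\operatorname{conv}\mathcal K$. This model includes multiserver jobs and multiresource jobs with arbitrary needs.

### 2.2 Finite-skip policies

The *front* consists of the $n$ oldest jobs present. An *$n$-skip policy* serves only jobs in the front, with preempt-resume service.

At each decision time, the policy selects a feasible set of jobs and a timer. The next decision time occurs when the timer expires, a job completes, or a job arrives. Bounded intervals contain finitely many decision times.

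Decisions may use the history of the front, the arrival times, the model parameters, and independent randomization. A job's class is revealed when it enters the front, and its duration is revealed when it completes. Given the history, the remaining durations of the jobs in the front are therefore independent, with laws determined by their states.

### 2.3 Prices, size and load

The *capacity* is $\lambda^*=\max\{\lambda:\lambda r\in\operatorname{conv}\mathcal K\}$, and the *load* is $\rho=\lambda/\lambda^*<1$.

**Definition 1.** A *price vector* is a vector $y\in\mathbb R^d$ such that $y\cdot z\le1$ for all $z\in\mathcal K$ and $\lambda^*\,y\cdot r=1$. A configuration is *tight* if $y\cdot z=1$. There is a *single bottleneck* if the price vector is unique, and there are *several bottlenecks* otherwise.

Price vectors exist by linear programming duality. A single bottleneck is the usual complete resource pooling condition [9, 18]. It holds whenever $r$ avoids a finite union of hyperplanes.

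The vector $\lambda^*r$ is a convex combination of configurations, all of which must be tight. Hence every class appears in some tight configuration. Removing one job from that configuration shows that $y_i\ge0$, and serving one job alone shows that $y_i\le1$.

The *size* of a class-$i$ job is $y_i$ times its duration. Let $S$ be the size of a random job, and $S_j$ the size of job $j$. Then $E[S]=1/\lambda^*$ and $\rho=\lambda E[S]$. Configuration $z$ completes work at rate $y\cdot z\le 1$, so the capacity *lost* by time $t$ is
$$L(t)=\int_0^t\big(1-y\cdot z(t')\big)\,dt'.$$

If every class has a tight configuration made up of that class alone, the capacity region is the simplex $\{x\ge0:y\cdot x\le1\}$. Conversely, if the capacity region is a simplex, its vertices are the origin and the largest single-class configurations. The price vector is then unique, and these configurations are tight.

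### 2.4 Capacity loss and response time

In the *saturated system*, jobs $1,2,\dots$ are all present at time 0. Let $t_m$ be the time of the $m$th completion, with $t_0=0$. Define
$$\lambda^\pi=\limsup_{m\to\infty}\frac{m}{E[t_m]},\qquad \ell_n=1-\frac{\sup_\pi\lambda^\pi}{\lambda^*},$$
where the supremum is over $n$-skip policies $\pi$.

In the system with Poisson arrivals, started empty, let $A_m$ and $F_m$ be the times of the $m$th arrival and the $m$th completion. We define
$$E[T]=\limsup_{N\to\infty}\frac1N\sum_{m=1}^NE[F_m-A_m].$$
This is the area between the arrival and departure curves, per job. By Little's law it is the usual mean response time in an ergodic system.

### 2.5 The front exponent

Assume a single bottleneck. For $\nu\in\mathbb R^d$, $\gamma\in(0,1]$, a state $s=(i,a)$ and an age $b\in[a,\infty]$, let
$$G(s,b)=E\Big[e^{-\nu_i(\min(D_i,b)-a)}\,\gamma^{\mathbf 1\{D_i\le b\}}\ \Big|\ D_i>a\Big],\qquad g(s)=\inf_{b\in[a,\infty]}G(s,b).\tag{1}$$
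This is an optimal stopping problem for one job. Service is discounted at rate $\nu_i$, which may be negative, and completion multiplies the cost by $\gamma$. Stopping immediately shows that $g\le1$.

**Definition 2.** The pair $(\nu,\gamma)$ is an *obstruction* if
$$\nu\ne0,\qquad \nu\cdot z\ge0\ \text{ for all tight }z,\qquad \sum_ip_i\,g(i,0)\ge\gamma.$$
Its *cost* at a finitely supported distribution $\alpha$ on states is $\sum_s\alpha_s\log(1/g(s))$. The *front exponent* is
$$I=\sup_\alpha\ \inf_{\text{obstructions}}\ \sum_s\alpha_s\log\frac1{g(s)}.$$

Intuitively, $\nu$ measures a kind of work that tight service can only deplete. The product of $g$ over the jobs in the front bounds from below the chance that an unlucky run of jobs exhausts that work. The scheduler chooses the composition $\alpha$ of its front to make the likeliest such run as unlikely as possible. This choice involves ages as well as classes, because the scheduler may hold partly served jobs in reserve.

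## 3 Important Models

### 3.1 Divisible server needs

If every server need divides the number of servers, each class can fill the servers by itself. The capacity region is a simplex, and $y_i$ is the fraction of the servers that class $i$ needs. Our notion of size then agrees with that of [6].

### 3.2 Exponential durations

Assume a single bottleneck, and let $D_i\sim Exp(\mu_i)$. Then $g$ does not depend on age. It equals $g_i=\min\{1,\gamma\mu_i/(\mu_i+\nu_i)\}$ if $\nu_i>-\mu_i$, and it equals 1 otherwise. It follows that $I=\sup_\alpha\inf_\theta\alpha\cdot\theta$, where $\theta$ ranges over the nonconstant vectors in $\mathbb R_+^d$ satisfying
$$\Big(\sum_jp_je^{-\theta_j}\Big)\Big(\sum_iz_i\mu_ie^{\theta_i}\Big)\ge\sum_iz_i\mu_i\quad\text{for all tight }z.\tag{2}$$
Indeed, such a $\theta$ gives an obstruction with $\gamma=\sum_jp_je^{-\theta_j}$, $\nu_i=\mu_i(\gamma e^{\theta_i}-1)$ and $g=e^{-\theta}$. Conversely, every obstruction has $\nu_i\le\mu_i(\gamma/g_i-1)$, so $\theta=\log(1/g)$ satisfies (2). This $\theta$ is nonconstant, because some $g_i$ is less than $\gamma$ by Lemma 2 below.

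With two classes, it suffices to consider $\theta=(t,0)$ and $\theta=(0,t)$ with $t>0$. For the former, (2) reduces to $r_2z_1e^t\ge r_1z_2$. Therefore
$$\frac1I=\frac1{I_1}+\frac1{I_2},\qquad I_1=\max_{z\text{ tight}}\log\frac{r_1z_2}{r_2z_1},\qquad I_2=\max_{z\text{ tight}}\log\frac{r_2z_1}{r_1z_2},$$
where $I_1$ or $I_2$ may be infinite.

For three servers and needs 1 and 2, this gives $I=|\log(r_1/r_2)|$ when $r_1\neq r_2$. When $r_1=r_2$, both $(\frac13,\frac23)$ and $(0,1)$ are price vectors, so there are several bottlenecks.

### 3.3 Deterministic durations

Keep three servers and needs 1 and 2, but let $D_1=D_2=1$ and $x=p_1/p_2>1$. The tight configurations are $(3,0)$ and $(1,1)$.

Any obstruction has $\nu_1>0$, $g(1,0)=\gamma e^{-\nu_1}$ and $g(2,0)\le\min\{1,\gamma e^{\nu_1}\}$. The last condition of Definition 2 then forces $e^{\nu_1}\ge x$ and $\gamma\le1/x$. Hence $g(1,0)\le x^{-2}$. On the other hand, $\nu=(\log x,-\log x)$ and $\gamma=1/x$ form an obstruction with $g\ge x^{-2}$ in every state. Thus $I=2\log x$, twice the exponent for exponential durations.

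## 4 Prior Work

### 4.1 Finite-skip policies

The WCFS framework [6] covers multiserver jobs through the ServerFilling and DivisorFilling policies, which require divisible server needs. Their size-based versions [8] have the same requirement.

The RESET and MARC techniques [7] analyze a fixed finite-skip policy, such as FCFS, with phase-type durations and without work conservation. They describe response time near that policy's own stability threshold, which is identified through the saturated system [2]. We instead optimize over policies, and ask how quickly this threshold can approach capacity as the front grows.

Serving from a bounded window is also a classical remedy for head-of-line blocking in packet switches [11].

### 4.2 Policies with unlimited skip

MaxWeight achieves capacity under general packing constraints, and under complete resource pooling it asymptotically minimizes workload [18]. Logarithmic safety stocks and logarithmic heavy-traffic error bounds are known for related models [4, 12, 15].

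Recently, Xie, Scully, Righter and Grosof [19] obtained heavy-traffic optimal mean response time with known, bounded durations, under complete resource pooling and an independence assumption. Their pooled queue uses the same prices as ours.

None of these policies is restricted to a bounded front. Policies with unlimited skip can beat the M/G/1/FCFS limit, while Theorem 2 shows that policies with $n=o(1/(1-\rho))$ cannot.

### 4.3 Closed networks

A saturated front is a closed network of $n$ jobs. Throughput losses of order $1/n$ in closed networks are classical [10, 13]. Our proof of Theorem 1(c) uses standard quadratic drift arguments, with an upper bound in the style of [14, 16].

The closest work to Theorem 1(b) is that of Banerjee, Kanoria and Qian [3]. They find the optimal loss exponent for a closed Markovian assignment network under complete resource pooling. Their exponent also chooses a resting state to guard against the likeliest way of running out of supply, and we owe that viewpoint to them. In their model, demands arrive exogenously and each is assigned one unit from a compatible location. Their optimal policy is a scaled MaxWeight rule.

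In our model, jobs are served jointly under arbitrary packing constraints, and the scheduler's choices determine which durations are being revealed. General durations also give each job a continuum of states. The stopping problem (1) and the construction in Lemmas 4–7 address these features.

Two other ideas inform our approach. Rare-event control of queues is known to lead to differential games [1], and (1) is a multiplicative analogue of Whittle's retirement problem [20].

### 4.4 Related thresholds

Courcoubetis and Weber [5] classify the waste in stochastic bin packing by the position of the item distribution relative to a cone of perfect packings. Theorem 1 has a similar geometric form. Spencer, Sudan and Xu [17] show that a logarithmic window of future information is valuable in admission control. Their window limits what is known about the future, whereas ours limits which jobs may be served.

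## 5 Theorems and Proofs

All results concern the model of Section 2. In particular, $\mathrm{rem}$ is finite.

**Theorem 1 (Capacity loss).**

- *(a) If the capacity region is a simplex, then $\ell_n=0$ for $n\ge dk$.*
- *(b) If it is not a simplex and there is a single bottleneck, then $0<I<\infty$ and $\lim_{n\to\infty}\frac1n\log\frac1{\ell_n}=I$.*
- *(c) If there are several bottlenecks, then $\ell_n=\Theta(1/n)$.*

Since $\ell_n$ is nonincreasing, a finite front can achieve full capacity if and only if the capacity region is a simplex.

**Theorem 2 (Response time bounds).** *In case (b), fix $J\in(0,I)$. There are constants $c$ and $n_0$ such that, for each $n\ge n_0$, some $n$-skip policy not depending on $\rho$ satisfies*
$$E[T]\le\frac{\rho}{1-\rho}\frac{E[S^2]}{2E[S]}+cn+\frac{e^{-Jn}}{(1-\rho)^2}\qquad\text{whenever }\tfrac12\le\rho\le1-e^{-Jn}.$$
*Conversely, for every $n$ and $\rho$, every $n$-skip policy satisfies*
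$$E[T]\ge\frac{\rho}{1-\rho}\frac{E[S^2]}{2E[S]}-n\,\mathrm{rem},$$
*and has $E[T]=\infty$ if $\rho>1-\ell_n$.*

**Corollary 1 (Sharp threshold).** *In case (b), let $n=\lceil\omega\log\frac1{1-\rho}\rceil$ for a constant $\omega>0$.*

- *If $\omega<1/I$, then for $\rho$ close enough to 1, every $n$-skip policy has $E[T]=\infty$.*
- *If $\omega>1/I$, there are $n$-skip policies with $E[T](1-\rho)\to E[S^2]/(2E[S])$ as $\rho\to1$.*
- *If $\omega>2/I$, there are $n$-skip policies whose $E[T]$ is within $O(\log\frac1{1-\rho})$ of M/G/1/FCFS.*

*Proof.* By Theorem 1, $\ell_n=(1-\rho)^{\omega I+o(1)}$. This eventually exceeds $1-\rho$ when $\omega I<1$. For the other two claims, apply Theorem 2 with $J<I$ chosen so that $\omega J>1$ or $\omega J>2$, respectively. ∎

### 5.1 Outline of the proofs

Lemma 1 reduces throughput to lost capacity per job, and settles Theorem 1(a). Theorem 1(c) is proved in the appendix. From Section 5.3 to the end of Section 5, we assume case (b).

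Lemma 2 gives basic bounds on obstructions. Lemma 3 turns an obstruction into a submartingale, which shows that no policy beats the exponent $I$.

The main task is to approach $I$. Lemma 4 restricts attention to finitely many ages. Lemma 5 builds a smooth potential by slightly shrinking the cost of the cheapest obstruction. The key step is Lemma 6: if no tight way of serving jobs made progress against this potential, its gradient would yield an obstruction cheaper than the cheapest one. Lemma 7 assembles these local choices into a policy, completing Theorem 1(b).

Finally, Lemmas 8 and 9 prove Theorem 2.

Throughout, $c$ denotes a finite positive constant that may change from line to line. It never depends on $n$ or $\rho$.

### 5.2 Lemma 1: Throughput and lost capacity

Let $R$ be the remaining duration from any state. For $j\ge2$,
$$E[R^j]=j(j-1)\int_0^\infty t^{j-2}E[(R-t)^+]\,dt\le j\,\mathrm{rem}\,E[R^{j-1}].$$
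Hence
$$E[R^j]\le j!\,\mathrm{rem}^j,\qquad E[e^{\sigma R}]\le2.\tag{3}$$

In the saturated system, let $W_m$ be the total remaining size of jobs $1,\dots,m+n$ at time $t_m$. Let $u^\pi=\liminf_mE[L(t_m)]/m$, and let $u_n$ be the infimum of $u^\pi$ over $n$-skip policies. We may ignore policies with $E[t_m]=\infty$ for some $m$, since they have $\lambda^\pi=0$ and $u^\pi=\infty$.

**Lemma 1.** *For any price vector and any $n$-skip policy,*
$$t_m=\sum_{j=1}^{m+n}S_j-W_m+L(t_m),\qquad E[W_m]\le n\,\mathrm{rem},\qquad E[e^{\sigma W_m}]\le2^n.\tag{4}$$
*Consequently, $\ell_n=\lambda^*u_n/(1+\lambda^*u_n)$.*

*Proof.* The work done by time $t_m$ is $t_m-L(t_m)$, and all of it was done on jobs $1,\dots,m+n$. This gives the identity. At most $n$ of these jobs are incomplete, and their remaining durations are conditionally independent. The two bounds follow from (3) and $y_i\le1$. Taking expectations and dividing by $m$ gives $1/\lambda^\pi=1/\lambda^*+u^\pi$. ∎

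If the capacity region is a simplex and $n\ge dk$, some class always has at least $k$ jobs in the front. A tight configuration is then always available, so $u_n=0$. This proves Theorem 1(a).

### 5.3 Lemma 2: Bounding obstructions

We will need a version of (1) with finitely many stopping ages. A *grid* is a finite set $\mathcal A\subset[0,\infty)$ containing 0. Let $\mathcal G$ be the set of states with ages in $\mathcal A$.

For $s=(i,a)\in\mathcal G$, let $g^{\mathcal A}(s)$ be the minimum of $G(s,b)$ over all $b\in\mathcal A$ with $b\ge a$, together with $b=\infty$ if $\nu_i>-\sigma$. Then $g\le g^{\mathcal A}\le1$. We define *$\mathcal A$-obstructions* and their costs by replacing $g$ with $g^{\mathcal A}$ in Definition 2. Every obstruction is an $\mathcal A$-obstruction.

By Jensen's inequality,
$$g(i,a)\ge\gamma\,e^{-\nu_i^+\mathrm{rem}}.\tag{5}$$

**Lemma 2.** *The following hold for obstructions. They also hold for $\mathcal A$-obstructions, with $g^{\mathcal A}$ in place of $g$ and with constants independent of $\mathcal A$.*

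1. *There is a constant $c_0\in(0,1)$ such that every obstruction has $g(i,0)\le(1-c_0)\gamma$ for some class $i$.*
2. *For each $c_1>0$, the obstructions with $\min_ig(i,0)\ge c_1$ lie in a compact subset of $(\mathbb R^d\setminus\{0\})\times(0,1]$.*

*Moreover, obstructions exist, and $0<I<\infty$.*

*Proof.* Suppose $\nu\ne0$ and $\nu\cdot z\ge0$ for all tight $z$. Then $\nu\cdot r\ge0$. If equality held, $y-t\nu$ would be a second price vector for small $t>0$. Thus $\nu\cdot r>0$, and by compactness $\nu\cdot r\ge\|\nu\|_\infty/c$. Since every class appears in a tight configuration, we also have $\|\nu\|_\infty\le k\max_i\nu_i$.

For small $\|\nu\|_\infty$, choosing $b=\infty$ and using (3) gives
$$\sum_ip_ig(i,0)\le\gamma\sum_ip_iE[e^{-\nu_iD_i}]=\gamma\big(1-\nu\cdot r+O(\|\nu\|_\infty^2)\big)<\gamma.$$
So $\max_i\nu_i$ is bounded away from zero over all obstructions.

A class $i$ maximizing $\nu_i$ satisfies $g(i,0)\le\gamma E[e^{-\nu_iD_i}]$. This proves part 1. If $g(i,0)\ge c_1$, the same inequality gives $\gamma\ge c_1$, and it bounds $\nu_i$ from above because $D_i>0$. This proves part 2. We used $b=\infty$ only when $\nu_i>-\sigma$, so both arguments apply to $g^{\mathcal A}$.

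Taking $\alpha$ uniform on the fresh states, part 1 gives $I>0$.

Because the capacity region is not a simplex, some class $j$ has no tight configuration of its own. Choose $b_0>0$ with $P(D_j>b_0)\ge\frac12$, and choose $K_0$ with $e^{K_0b_0}=2/p_j$. Set $\gamma=p_j/2$, $\nu_j=-K_0$, and $\nu_i=kK_0$ for $i\ne j$. Every tight $z$ contains a job of another class, so $\nu\cdot z\ge0$.

For $b\le b_0$ we have $G((j,0),b)\ge P(D_j>b)\ge\frac12$. For $b>b_0$ we have $G((j,0),b)\ge\gamma e^{K_0b_0}/2=\frac12$. Thus $p_jg(j,0)\ge\gamma$, and this pair is an obstruction. Its cost is bounded by (5), so $I<\infty$. ∎

### 5.4 Lemma 3: Every policy loses capacity

**Lemma 3.** $\limsup_n\frac1n\log\frac1{u_n}\le I$.

*Proof.* Fix $\delta\in(0,1)$ and any policy. Start at an arbitrary decision time, with an arbitrary front. We bound from below the capacity lost during the next $n^2$ completions.

*Choosing an obstruction.* Let $\alpha$ put weight $1-\delta$ on the empirical distribution of the states in the front, and weight $\delta$ uniformly on the fresh states. Choose an obstruction whose cost at $\alpha$ is at most $I+\delta$, and define
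$$f=\prod_{j\in\text{front}}g(s_j)^{1+\delta}\le1,$$
where $s_j$ is the current state of job $j$. The initial value of $f$ satisfies
$$f_0\ge e^{-nI_\delta},\qquad I_\delta:=\frac{(1+\delta)(I+\delta)}{1-\delta}.$$

Each fresh state has $\log(1/g)\le d(I+\delta)/\delta$. By Lemma 2, $\nu$ is therefore bounded in terms of $\delta$ alone. Since $\nu\cdot z\ge0$ for tight $z$ and $\mathcal K$ is finite, there is a constant $K_1=K_1(\delta)>0$ with
$$-(1+\delta)\,\nu\cdot z\le K_1(1-y\cdot z)\qquad\text{for all }z\in\mathcal K.\tag{6}$$

Let $\bar g=\sum_ip_ig(i,0)\ge\gamma$. For a random class $i$, the ratio $g(i,0)/\bar g$ has mean 1. By Lemma 2, it is at most $1-c_0$ with probability at least $\min_ip_i$. Strict convexity gives a constant $\beta=\beta(\delta)>1$ with
$$\sum_ip_i\,g(i,0)^{1+\delta}\ge\beta\gamma^{1+\delta}.\tag{7}$$

*One job.* Serve a job continuously from state $(i,a)$, and let $R$ be its remaining duration. Define
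$$Y(t)=\begin{cases}e^{-\nu_it}\,g(i,a+t),&t<R,\\ e^{-\nu_iR}\,\gamma,&t\ge R.\end{cases}$$
For $t<t'$, restricting the infimum that defines $g(i,a+t)$ to $b\ge a+t'$ shows that $Y$ is a submartingale. It is bounded on bounded intervals. It is also right-continuous, because $G$ is right-continuous in $b$ and
$$g(i,a)=\frac{e^{\nu_ia}}{P(D_i>a)}\Big(\inf_{b\ge a}G((i,0),b)-\gamma E[e^{-\nu_iD_i};D_i\le a]\Big).$$
By Jensen's inequality, $Y^{1+\delta}$ is a submartingale too.

*The whole front.* Let $L$ and $N$ be the lost capacity and the number of completions since the start. Insert extra decision times so that all timers are at most 1, and so that a decision time occurs when $L$ reaches 1.

Between decision times, the processes $Y^{1+\delta}$ of the jobs in service are independent nonnegative submartingales. Their product is therefore a submartingale. Consider an interval between decision times, with configuration $z$, length $\tau$, and $\Delta N$ completions. Each completed job contributes $\gamma^{1+\delta}$ to the product, and is replaced by a fresh job of independent class. Optional stopping and (7) give
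$$E\big[f_{\text{new}}\,e^{-(1+\delta)(\nu\cdot z)\tau}\beta^{-\Delta N}\ \big|\ \text{history}\big]\ge f_{\text{old}}.$$
By (6), $fe^{K_1L}\beta^{-N}$ is a submartingale along the decision times.

Stop when $L=1$ or $N\ge n^2$. This happens in finite time, because finitely many jobs contain finite work. The stopped process is bounded by $e^{K_1}$, so
$$f_0\le e^{K_1}\big(P(L=1\text{ at the stopping time})+\beta^{-n^2}\big).$$
For large $n$, the expected loss during the next $n^2$ completions is thus at least $\frac12e^{-K_1}e^{-nI_\delta}$. This holds uniformly over policies and starting fronts.

Apply this bound to consecutive blocks. Allowing for simultaneous completions, each block has at most $n^2+k$ completions. Hence
$$u_n\ge\frac{e^{-K_1}e^{-nI_\delta}}{2(n^2+k)}.$$
Letting $n\to\infty$ and then $\delta\to0$ proves the lemma. ∎

### 5.5 Lemma 4: Finitely many ages suffice

Given a grid, let $\mathcal X$ be the set of probability vectors on $\mathcal G$. For $x\in\mathcal X$, let $C(x)$ be the infimum of the cost at $x$ over all $\mathcal A$-obstructions.

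**Lemma 4.** *For every $J\in(0,I)$, there is a grid with $\sup_{x\in\mathcal X}C(x)>J$.*

*Proof.* Choose $\alpha$ at which the infimum of the obstruction costs exceeds $J$. Costs are nonnegative, so we may move a little mass to each fresh state while keeping this property.

Let $\mathcal A_1\subset\mathcal A_2\subset\cdots$ be grids that contain the ages used by $\alpha$, and whose union contains all nonnegative rationals. Suppose the lemma fails. Then for each $N$ there is an $\mathcal A_N$-obstruction whose cost at $\alpha$ is at most $J+1/N$. Write $g_N$ for its function $g^{\mathcal A_N}$.

The values $g_N(i,0)$ are bounded away from zero. By Lemma 2, a subsequence of these pairs converges to some $(\nu,\gamma)$ with $\nu\ne0$, $\gamma>0$, and $\nu\cdot z\ge0$ for all tight $z$. Let $G$ and $g$ correspond to this limit.

Fix $s=(i,a)$ in the support of $\alpha$. For finite $b$, $G(s,b)$ is continuous in $(\nu,\gamma)$. So, along the subsequence, $\limsup_Ng_N(s)\le G(s,b)$ for every rational $b\ge a$. Right-continuity extends this to all finite $b\ge a$. Dominated convergence extends it to $b=\infty$ whenever $G(s,\infty)$ is finite. Therefore
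$$\limsup_Ng_N(s)\le g(s).$$
Applied to the fresh states, this shows that $(\nu,\gamma)$ is an obstruction. Applied to the support of $\alpha$, it shows that its cost is at most $J$. This contradicts the choice of $\alpha$. ∎

### 5.6 Lemma 5: A smooth potential

Fix a grid and $\delta\in(0,1)$.

A *task* is a pair $(s,b)$ with $s=(i,a)\in\mathcal G$, $b\in\mathcal A\cup\{\infty\}$ and $b>a$. It consists of serving a job from state $s$ until the job completes or reaches age $b$. Let $\tau>0$ be its random length. Its *successor* $s'$ is $(i,b)$ if the job does not complete. Otherwise, $s'$ is the fresh state of the job that replaces it in the front.

Each $\mathcal A$-obstruction has a cost vector $(\log(1/g^{\mathcal A}(s)))_{s\in\mathcal G}$. Round its entries up to multiples of $\delta^2/4$. Every subset of $\mathbb Z_+^{\mathcal G}$ has finitely many minimal elements (Dickson's lemma). So there are nonnegative vectors $\theta^{(1)},\dots,\theta^{(N)}$ with
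$$C(x)\le\min_j\theta^{(j)}\cdot x\le C(x)+\delta^2/4\qquad\text{on }\mathcal X.$$
Let $\Theta$ be their largest entry, and let $\gamma_0=\min\{e^{-\Theta},\min_ip_i\}$. Choose $K\ge\sigma$ so that
$$\gamma_0E[e^{K\tau}]\ge1\quad\text{for every task}.\tag{8}$$
Finally, set
$$M=\log(1/\gamma_0)+kK\,\mathrm{rem},\qquad\varepsilon=\frac{\delta^2}{4M|\mathcal G|}.$$
Note that $M>\Theta$ and $\varepsilon<1/|\mathcal G|$.

**Lemma 5.** *There is a concave function $V$ with Lipschitz gradient $\theta=\nabla V$ such that, for all $x\in\mathcal X$:*

1. *$|V(x)-(1-\delta)C(x)|\le\delta^2/2$.*
2. *If $C(x)\ge\delta$, then $\theta(x)\cdot x<C(x)$.*
3. *$\theta_s(x)\ge0$ for all $s$. Also, $\theta_s(x)\le\Theta$ unless $s$ is fresh and $x_s<\varepsilon$. If $s$ is fresh and $x_s=0$, then $\theta_s(x)\ge M$.*

*Proof.* Choose $\delta'>0$ with $\delta'\log N\le\delta^2/4$, and let
$$V_0(x)=-\delta'\log\sum_je^{-\theta^{(j)}\cdot x/\delta'}.$$
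This function is concave and lies within $\delta^2/4$ of $C$. Its gradient is a weighted average of the $\theta^{(j)}$. The quantity $\nabla V_0(x)\cdot x$ equals $V_0(x)$ plus $\delta'$ times the entropy of the weights, so it is at most $C(x)+\delta^2/2$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=M(1-t/\varepsilon)^+$, and let
$$V(x)=(1-\delta)V_0(x)+\sum_i\phi(x_{(i,0)}).$$
For $t\ge0$, both $\phi(t)$ and $t\phi'(t)$ lie in $[0,M\varepsilon/2]$, and $dM\varepsilon/2\le\delta^2/8$. This gives part 1, along with $\theta(x)\cdot x\le(1-\delta)C(x)+5\delta^2/8$, which implies part 2. Part 3 is immediate. ∎

### 5.7 Lemma 6: A good plan always exists

Fix $x\in\mathcal X$. Write $\theta=\theta(x)$ and $\gamma=\sum_ip_ie^{-\theta_{(i,0)}}\in(0,1]$. For a task $(s,b)$ and a real rate $v$, define
$$\Lambda(v)=E\big[e^{\theta_s-\theta_{s'}-v\tau}\big],$$
except that we set $\Lambda(v)=\infty$ if $b=\infty$ and $v\le-\sigma$. Outside this exception, for $s=(i,a)$,
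$$\Lambda(v)=e^{\theta_s}E\Big[e^{-v\tau}\big(\gamma\mathbf 1\{D_i\le b\}+e^{-\theta_{(i,b)}}\mathbf 1\{D_i>b\}\big)\ \Big|\ D_i>a\Big].\tag{9}$$
Since $\tau>0$, the set $\{v:\Lambda(v)<1\}$ is an open half-line $(\hat v,\infty)$ with $\hat v$ finite. We call $\hat v$ the task's *critical rate*.

A *plan* is a nonzero configuration $z\in\mathcal K$, together with one class-$i$ task for each $i$ with $z_i>0$. We call the plan:

- *available* at $x$ if each of its tasks starts in a state with $x_s>0$;
- *tight* if $z$ is tight;
- *contracting* at $x$ if there are rates $v_i$ with $\sum_iz_iv_i\le0$ such that its class-$i$ task has $\Lambda(v_i)<1$ for each $i$.

**Lemma 6.** *At every $x\in\mathcal X$ there is an available plan that is tight if $C(x)\ge\delta$, and contracting if $x$ does not maximize $V$ over $\mathcal X$.*

*Proof.* Call a class *plentiful* if it has a state with $x_s\ge\varepsilon$. At least one class is plentiful.

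*Step 1: If $C(x)\ge\delta$, some tight configuration uses only plentiful classes.*

Suppose not. Let $\nu_i=-K$ for plentiful classes and $\nu_i=kK$ for the others. Then $\nu\cdot z\ge0$ for all tight $z$. For the pair $(\nu,\gamma_0)$, (8) gives $g^{\mathcal A}=1$ on all states of plentiful classes. Since $\gamma_0\le\min_ip_i$, this pair is an $\mathcal A$-obstruction.

Every other state has $x_s<\varepsilon$, and has $g^{\mathcal A}(s)\ge e^{-M}$ by (5). Thus $C(x)\le M|\mathcal G|\varepsilon<\delta$, a contradiction.

Step 1 proves the lemma when $x$ maximizes $V$. Assume from now on that it does not. Let $\hat\nu_i$ be the smallest critical rate among class-$i$ tasks that start in a state with $x_s>0$. Set $\hat\nu_i=\infty$ if there is no such task. Any configuration with $\sum_iz_i\hat\nu_i<0$, where $0\cdot\infty=0$, yields an available contracting plan.

*Step 2: Some class has $\hat\nu_i<0$.*

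Suppose not, so that $\Lambda(0)\ge1$ for every task starting in the support of $x$. Taking $b=\infty$ in (9) gives
$$\theta_s\ge\log(1/\gamma)\quad\text{whenever }x_s>0.$$
A state with $x_s\ge\varepsilon$ then shows that $\log(1/\gamma)\le\Theta<M$. Fresh states with $x_s=0$ have $\theta_s\ge M$, so every fresh state has $e^{-\theta_s}\le\gamma$.

But $\gamma$ is a weighted average of these values, with positive weights. Hence every fresh state has $\theta_s=\log(1/\gamma)<M$, and so has $x_s>0$.

Now apply $\Lambda(0)\ge1$ to the task $((i,0),b)$, for any state $(i,b)\in\mathcal G$ that is not fresh. By (9), $\theta_{(i,b)}\le\log(1/\gamma)$. Thus $x$ is supported on the coordinates where $\theta$ is largest. By concavity,
$$V(x')\le V(x)+\theta\cdot(x'-x)\le V(x)\qquad\text{for all }x'\in\mathcal X,$$
which contradicts our assumption on $x$.

When $C(x)<\delta$, Step 2 finishes the proof: we serve one job of that class.

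*Step 3: If $C(x)\ge\delta$, some tight $z$ has $\sum_iz_i\hat\nu_i<0$.*

First suppose that $\gamma<\gamma_0$. For any state with $x_s\ge\varepsilon$, the task $(s,\infty)$ has $\Lambda(0)\le e^\Theta\gamma<1$. So $\hat\nu_i<0$ for every plentiful class, and the configuration from Step 1 works.

Now suppose that $\gamma\ge\gamma_0$, and assume for contradiction that $\sum_iz_i\hat\nu_i\ge0$ for all tight $z$. By (8), (9) and Lemma 5, every task has $\Lambda(-K)\ge\gamma_0E[e^{K\tau}]\ge1$. Hence $\hat\nu_i\ge-K$ for all $i$. Define
$$\nu_i=\min\{\hat\nu_i,kK\}.$$
We still have $\nu\cdot z\ge0$ for all tight $z$, because one truncated term outweighs all the negative terms. By Step 2, $\nu\ne0$.

We claim that the pair $(\nu,\gamma)$ satisfies
$$g^{\mathcal A}(s)\ge e^{-\theta_s}\quad\text{if }x_s>0\text{ or }s\text{ is fresh}.\tag{10}$$
Let $s=(i,a)$ have $x_s>0$, and let $b>a$ be any age permitted in the definition of $g^{\mathcal A}(s)$. Since $\nu_i$ is at most the critical rate of $(s,b)$, equation (9) gives
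$$1\le\Lambda(\nu_i)\le e^{\theta_s}G(s,b).$$
Also $G(s,a)=1\ge e^{-\theta_s}$. If instead $s$ is fresh and $x_s=0$, then (5) gives $g^{\mathcal A}(s)\ge e^{-M}\ge e^{-\theta_s}$. This proves (10).

Averaging (10) over the fresh states gives $\sum_ip_ig^{\mathcal A}(i,0)\ge\gamma$. So $(\nu,\gamma)$ is an $\mathcal A$-obstruction. By (10) and Lemma 5, its cost at $x$ is at most $\theta\cdot x<C(x)$. This contradicts the definition of $C$. ∎

### 5.8 Lemma 7: The FrontBalancing policy

For each $x\in\mathcal X$, choose a plan as in Lemma 6, and call $x$ its *center*. If the plan is contracting, fix its rates $v_i$ and a number $\eta_x>0$ such that each of its tasks has $\Lambda(v_i)\le e^{-2\eta_x}$. Otherwise, set $\eta_x=1$.

Choose a relatively open neighborhood of $x$ on which every $x'$ satisfies
$$x'_s\ge x_s/2\ \text{ for all }s,\qquad|V(x')-V(x)|\le\delta/2,\qquad\|\theta(x')-\theta(x)\|_\infty\le\eta_x/4.\tag{11}$$
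Finitely many of these neighborhoods cover $\mathcal X$. Keep only their plans, and let $\eta$ be the smallest of their $\eta_x$. None of these choices depends on $n$.

Give each plan its own *lanes*, $z_i$ of them for class $i$. A lane is either empty or holds one job that is partway through the lane's task. Let $X_s$ count the jobs in the front in state $s\in\mathcal G$, where a job in a lane is counted in the state at which its task began.

In the saturated system, the *FrontBalancing* policy repeats the following *round*:

1. Select the first plan whose neighborhood contains $X/n$.
2. Fill each of its empty lanes with the oldest job that is in no lane and is in the task's starting state.
3. Serve the jobs in its lanes until at least one task ends. Empty the lanes whose tasks ended, and update $X$.

Jobs in the lanes of other plans remain there, preempted. The total number of lanes is fixed, so by (11), step 2 is always possible for large $n$.

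A job undergoes at most $|\mathcal A|$ tasks, and every round ends at least one task. Therefore
$$\text{at most }|\mathcal A|(m-l+n)\text{ rounds occur between }t_l\text{ and }t_m.\tag{12}$$
Number the rounds $h=0,1,\dots$, and let $\mathcal F_h$ be the history at the start of round $h$.

**Lemma 7.** *For each $J\in(0,I)$, the grid and $\delta$ can be chosen so that the following holds for all large $n$. There are numbers $B\ge1$ and $q>0$ with $Bq\le e^{-Jn}$, and an adapted process $\Psi_h\in[0,B]$, such that*
$$E[\Psi_{h+1}\mid\mathcal F_h]\le e^{-\eta}\Psi_h+q,$$
*and $\Psi_h\ge1$ whenever the plan of round $h$ is not tight.*

*Proof.* Consider a lane of a contracting plan with center $x$, task $(s,b)$ and rate $v$. Let $R$ be the remaining length of its task, and define
$$H=E\big[e^{\theta_s(x)-\theta_{s'}(x)-vR}\ \big|\ \text{history}\big].$$
An empty lane has $H=\Lambda(v)$, so filling a lane does not change $H$. Lanes of noncontracting plans have $H=1$.

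Each $H$ lies between two positive constants. The lower bound follows from Jensen's inequality. For the upper bound, $R$ is bounded if $b<\infty$, while if $b=\infty$ then $v>-\sigma$ and (3) applies. Define
$$\Phi=e^{-nV(X/n)}\prod_{\text{all lanes}}H.$$

*Contracting rounds.* Let $t$ be the time since the round began. Replacement classes are i.i.d. and unobserved in advance, so we may regard one as attached to each task. Up to the end of the round, the product of $e^{-vt}H$ over the active lanes is then the conditional expectation of a fixed product of independent integrable variables. Optional stopping therefore applies at the end of the round. Since $\sum_iz_iv_i\le0$, the expected product of the $H$'s at that moment is at most its initial value.

At that moment, each finished task has $H=e^{\theta_s(x)-\theta_{s'}(x)}$. Emptying its lane replaces this factor with $\Lambda(v)\le e^{-2\eta_x}$. Updating $X$ moves one job from $s$ to $s'$. By (11) and the Lipschitz property of $\theta$, for large $n$ this multiplies $e^{-nV(X/n)}$ by at most $e^{\theta_s(x)-\theta_{s'}(x)+\eta_x}$.

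Each finished task thus multiplies $\Phi$ by at most $e^{-\eta_x}$. At least one task finishes, so
$$E[\Phi_{h+1}\mid\mathcal F_h]\le e^{-\eta}\Phi_h.$$

*Noncontracting rounds.* The center of the plan attains $V^*=\max_{\mathcal X}V$. A round changes $nV(X/n)$ by a bounded amount, so (11) gives $\Phi_{h+1}\le ce^{-n(V^*-\delta/2)}$.

*Normalization.* If a plan is not tight, its center has $C<\delta$, and hence $V\le\delta$ by Lemma 5. Whenever that plan is selected, (11) gives $\Phi\ge c_2^{-1}e^{-3\delta n/2}$ for a constant $c_2$. Lemma 5 also gives $V\ge-\delta/2$ everywhere, so we always have $\Phi\le ce^{\delta n/2}$.

Let $\Psi=c_2e^{3\delta n/2}\Phi$. The stated properties of $\Psi$ hold with $B=ce^{2\delta n}$ and $q=ce^{-n(V^*-2\delta)}$. Finally, $V^*\ge(1-\delta)\sup C-\delta$. Choose the grid by Lemma 4, and then choose $\delta$ so small that $V^*-4\delta>J$. Then $Bq\le e^{-Jn}$ for large $n$. ∎

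Let $\Delta_h$ be the capacity lost in round $h$. It is zero if the plan is tight, and otherwise it is at most the length of the round. By (3) and Lemma 7,
$$E[\Delta_h\mid\mathcal F_h]\le\mathrm{rem}\,\Psi_h,\qquad E[\Delta_h^2\mid\mathcal F_h]\le2\,\mathrm{rem}^2\,\Psi_h,\qquad\limsup_hE[\Psi_h]\le\frac q{1-e^{-\eta}}.\tag{13}$$
Together with (12), this gives $u_n\le cq\le ce^{-Jn}$ for large $n$. Since $J<I$ was arbitrary, Lemmas 1–3 now prove Theorem 1(b).

### 5.9 Lemma 8: Bounding $E[T]$ from above

With Poisson arrivals, we run FrontBalancing whenever at least $n$ jobs are present, and pause it otherwise. The front then follows the saturated trajectory with pauses inserted. This trajectory is independent of the arrival times. The pauses are the reason that Theorem 2 keeps $\rho$ away from zero.

**Lemma 8.** *Let $J<J'<I$, and construct FrontBalancing using $J'$ in Lemma 7. For all large $n$, it satisfies the upper bound of Theorem 2.*

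*Proof.* Let $\kappa=\mathrm{rem}/(1-e^{-\eta})$ and $\zeta=2\kappa e^{-J'n}$. We first show that lost capacity rarely runs far ahead of $\zeta$ per round. We then compare the system with an M/G/1 whose jobs are slightly enlarged.

*Bursts of lost capacity.* Define $Z_0=0$ and $Z_{h+1}=(Z_h-\zeta)^++\Delta_h$. Let
$$U_h=Z_h+\kappa\Psi_h,\qquad U_h'=(Z_h-\zeta)^++\kappa\Psi_h,\qquad\xi_h=\Delta_h+\kappa(\Psi_{h+1}-\Psi_h).$$
Then $U_{h+1}=U'_h+\xi_h$ and $(U_h')^2\le U_h^2-2\zeta(Z_h-\zeta)^+$. By Lemma 7, (13) and $\Psi^2\le B\Psi$,
$$E[\xi_h\mid\mathcal F_h]\le\kappa q,\qquad\limsup_hE[\xi_h^2]\le cBq.$$
Expanding the square gives
$$E[U_{h+1}^2]\le E[U_h^2]-2(\zeta-\kappa q)E[(Z_h-\zeta)^+]+2\kappa^2qB+E[\xi_h^2].$$
Since $\zeta\ge2\kappa Bq\ge2\kappa q$, summing over $h$ shows that
$$\limsup_N\frac1N\sum_{h\le N}E[Z_h]\le\zeta+\frac{cBq}\zeta\le c.\tag{14}$$

Let $h(m)$ be the round that starts at time $t_m$. By the definition of $Z$ and (12),
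$$L(t_m)-L(t_l)\le Z_{h(m)}+\zeta|\mathcal A|(m-l+n).$$
By Jensen's inequality and (4),
$$E\Big[\max_{0\le l<m}\big(W_l-\zeta(m-l)\big)\Big]\le\frac1\sigma\log\sum_{j\ge1}2^ne^{-\sigma\zeta j}\le\frac1\sigma\log\frac{2^n}{\sigma\zeta}\le cn.$$
Set $\zeta'=(|\mathcal A|+1)\zeta$ and
$$Y_m=\max_{0\le l<m}\big(W_l+L(t_m)-L(t_l)-\zeta'(m-l)\big).$$
At most $k$ values of $m$ share the same $h(m)$, and $h(m)\le|\mathcal A|(m+n)$. Combining the preceding bounds with (14),
$$\limsup_N\frac1N\sum_{m\le N}E[Y_m]\le cn.\tag{15}$$

*Comparison with an M/G/1.* After $m-1$ completions, the front is full as soon as job $m+n-1$ has arrived. Hence, with $F_0=0$,
$$F_m\le\max\{F_{m-1},A_{m+n-1}\}+t_m-t_{m-1}.$$
Unrolling this recursion and applying (4),
$$F_m-A_{m+n-1}\le Y_m+\max_{0\le l<m}\Big(\sum_{j=l+1}^m(S_{j+n}+\zeta')-(A_{m+n-1}-A_{l+n})\Big).$$
The last maximum is the response time of the $m$th job in an initially empty M/G/1/FCFS queue with sizes $S+\zeta'$.

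For large $n$, we have $\lambda\zeta'\le e^{-Jn}/2\le(1-\rho)/2$. That queue is then stable, and the mean of the maximum is at most its steady-state value,
$$E[S]+\zeta'+\frac{\lambda E[(S+\zeta')^2]}{2(1-\rho-\lambda\zeta')}\le E[S]+\frac\rho{1-\rho}\frac{E[S^2]}{2E[S]}+\frac{c\zeta'}{(1-\rho)^2}.$$
Since $J'>J$, we have $c\zeta'\le e^{-Jn}$ for large $n$. Finally, $E[A_{m+n-1}-A_m]=(n-1)/\lambda\le2n/\lambda^*$ when $\rho\ge\frac12$. Adding (15) proves the lemma. ∎

### 5.10 Lemma 9: Bounding $E[T]$ from below

**Lemma 9.** *Every $n$-skip policy satisfies the lower bounds of Theorem 2.*

*Proof.* A policy for Poisson arrivals is also a policy for the saturated system. It treats the arrival times as independent randomization, and ignores job $j$ before time $A_j$. Under this identification, $F_m=t_m$.

If $\rho>1-\ell_n$, then $\liminf_mE[F_m]/m>1/\lambda=E[A_m]/m$. Hence $E[T]=\infty$.

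For any $l\le m$, at least $\sum_{j=l}^mS_j-W_m$ work is done during $[A_l,F_m]$. Work is done at rate at most 1, so
$$F_m\ge\max_{1\le l\le m}\Big(A_l+\sum_{j=l}^mS_j\Big)-W_m.$$
The maximum is the $m$th completion time in an M/G/1/FCFS queue with sizes $S$. Subtract $A_m$, take expectations, use (4), and let $m\to\infty$. ∎

Lemmas 8 and 9 prove Theorem 2.

## 6 Conclusion

We have determined how quickly preemptive finite-skip policies can approach full capacity, for finitely many classes with bounded expected remaining duration. Exact work conservation requires the capacity region to be a simplex. Otherwise, with a single bottleneck, the M/G/1/FCFS heavy-traffic limit survives with a logarithmic front, and the front exponent gives the sharp constant. With several bottlenecks, stability alone requires a front of order $1/(1-\rho)$.

FrontBalancing is built by a compactness argument and uses the class probabilities and duration distributions. We have not estimated how large $n$ must be for its guarantees to apply. A simple rule that attains the same exponent would be valuable. Other open directions are the exact constant in Theorem 1(c), nonpreemptive service, and heavy-tailed durations.

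## Appendix A: Several Bottlenecks

We prove Theorem 1(c). By Lemma 1, it suffices to show that $u_n=\Theta(1/n)$.

### A.1 Lower bound

Let $y\ne y'$ be price vectors, and use primes for quantities defined from $y'$. Fix any $n$-skip policy. Let $\mathcal H_m$ be the history up to $t_m$, with the classes of exactly the jobs $1,\dots,m+n$ revealed. Define
$$R_m=E[W_m-W_m'\mid\mathcal H_m],\qquad\text{so that }|R_m|\le n\,\mathrm{rem}.$$

Job $m+n$ has received no service by time $t_m$. If its class is $i$, it contributes $\xi_m=(y_i-y_i')E[D_i]$ to $R_m$. This contribution is independent of $R_m^-:=R_m-\xi_m$. It has mean $(y-y')\cdot r=0$ and variance
$$v=\sum_ip_i(y_i-y_i')^2E[D_i]^2>0.$$

Let $\Delta L$ and $\Delta L'$ be the losses between $t_{m-1}$ and $t_m$. Subtracting the two versions of (4) gives
$$E[R_m^--R_{m-1}\mid\mathcal H_{m-1}]=E[\Delta L-\Delta L'\mid\mathcal H_{m-1}].$$
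Therefore
$$E[R_m^2]=E[(R_m^-)^2]+v\ge E[R_{m-1}^2]-2n\,\mathrm{rem}\,E[\Delta L+\Delta L']+v.$$
Summing over $m\le N$,
$$E[L(t_N)+L'(t_N)]\ge\frac{Nv-(n\,\mathrm{rem})^2}{2n\,\mathrm{rem}}.$$
By (4), $E[L(t_N)]$ and $E[L'(t_N)]$ differ by at most $n\,\mathrm{rem}$. Hence $u_n\ge v/(4n\,\mathrm{rem})$.

### A.2 Upper bound

Fix any price vector $y$. Let $Q_i$ be the sum of the expected remaining durations of the class-$i$ jobs in the front, given their states. Define
$$w_i=\frac{Q_i}{r_i}-\frac{\sum_jQ_j}{\sum_jr_j},\qquad\Gamma(Q)=\frac12\sum_ir_iw_i^2,\qquad\kappa=\frac{\min_iE[D_i]}{2\sum_jr_j}.$$
Then $w\cdot r=0$ and $\nabla\Gamma=w$.

At time 0 and at each completion time, choose $z\in\mathcal K$ to maximize $(w+\kappa ny)\cdot z$. Serve the $z_i$ oldest jobs of each class $i$ until the next completion. Since $\lambda^*r\in\operatorname{conv}\mathcal K$, the maximum is at least $\kappa n$. Thus $z\ne0$, and
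$$w\cdot z\ge\kappa n(1-y\cdot z).\tag{16}$$

We check that the required jobs are present. At most $k$ jobs of each class are partly served, so $\sum_jQ_j\ge(n-dk)\min_iE[D_i]$. If class $i$ has fewer than $k$ jobs in the front, then
$$w_i+\kappa ny_i\le\frac{k\,\mathrm{rem}}{r_i}-2\kappa(n-dk)+\kappa n.$$
This is negative for large $n$. Because $\mathcal K$ is downward closed, the maximizer then has $z_i=0$.

Consider one interval between completion times, with length $\tau$ and $\Delta N$ completions. Conditional on the history at its start,
$$E[\Delta Q]=-z\,E[\tau]+r\,E[\Delta N],\qquad\|\Delta Q\|_1\le2k\,\mathrm{rem}.$$
Since $\Gamma$ is quadratic and $w\cdot r=0$, (16) gives
$$E[\Delta\Gamma]\le-(w\cdot z)E[\tau]+c\le-\kappa n\,E[\Delta L]+c.$$
The $m$th completion occurs within the first $m$ intervals. Summing over them gives $\kappa n\,E[L(t_m)]\le E[\Gamma(Q(0))]+cm$. Hence $u_n\le c/n$, which completes the proof of Theorem 1(c). ∎
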